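# Multicast Congestion Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm that routes $m$ multicast requests in an undirected network with edge congestion at most $O(\log^6 m)$ times the optimum. The factor depends neither on the size of the network nor on the number of terminals, and it holds even against the cut lower bound, rounded up to an integer. The proof combines a recursive decomposition into well-linked sets, short random walks, and iterated rounding of spanning trees.

## 1 The Problem

Let $G=(V,E)$ be a connected undirected network on $n$ vertices, with parallel edges allowed. We are given $m\ge 2$ *multicasts* $S_1,\dots,S_m\subseteq V$, each consisting of two or more terminals, and must choose for every $t$ a tree containing $S_t$. The *congestion* is the largest number of trees that share an edge, and $OPT$ denotes its minimum.

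A set $U$ *separates* a multicast if it contains some but not all of its terminals. Let $\mathrm{sep}(U)$ be the number of multicasts separated by $U$, and let $\delta(U)$ be the set of edges leaving $U$. Then $OPT$ is at least the *cut bound*

$$b=\left\lceil \max_{\emptyset\ne U\subsetneq V}\frac{\mathrm{sep}(U)}{|\delta(U)|}\right\rceil .$$

Vempala and Vöcking [20] found solutions of congestion $O(\log k\cdot OPT+\log n)$, where $k$ is the size of the largest multicast. Carr and Vempala [2] improved this to $O(OPT+\log n)$; see also [1]. The same rounding gives the ratio $O(\log n/\log\log n)$, the best published ratio that we know of. For a few large multicasts in a very large network, these guarantees are worse than the trivial bound $m$. We ask whether the size of the network has to appear at all.

Two special cases suggest that it does not. If every multicast is a pair, then congestion $b\cdot\mathrm{polylog}(m)$ is attainable (see the discussion of integer flow-cut gaps in [4]). That case has only $2m$ terminals altogether. If all multicasts are equal, then Lau's theorem on packing Steiner trees [10] gives congestion $O(b)$. There the trees are interchangeable. Neither property holds for general multicasts.

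Our main result is an algorithm that achieves congestion $O(b\log^6 m)$ for arbitrary multicasts. It improves on the ratio above whenever $\log m=o((\log n/\log\log n)^{1/6})$. Against the cut bound, a factor $\Omega(\log m)$ is unavoidable, as distant pairs in an expander show [12]. Thus the worst gap between $OPT$ and $b$ is polylogarithmic in $m$. We do not determine its exponent.

Independent randomized rounding [18] does not give such a bound. Take a path in which consecutive vertices are joined by $m$ parallel edges, and let every multicast be $V$. Then $OPT=1$. If each multicast picks a random edge from each bundle, however, some edge is likely to be picked by all of them once $n$ is much larger than $m^m$.

Our proof rests on two observations. The first concerns $z$ multicasts in a bounded-degree graph that expands up to sets of size $z$. It helps to *add* terminals, so that every multicast has terminals near every vertex. There is then a fractional solution made of paths of length $O(\log z)$, and it can be rounded with an error proportional to this length (section 3). The second observation is that a region with $z$ boundary edges can be turned into such a graph by contracting well-linked pieces with at most $z/3$ boundary edges each (sections 2 and 4). Recursing into the pieces takes only $O(\log m)$ levels, however large they are (section 5).

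Several ingredients are borrowed. Well-linked decompositions come from [16, 3], and the use of the cut-matching game for integral routing from [19]. Improving a partition by merging parts and decomposing them again follows Chuzhoy [5]. The additional terminals are chosen as in the domatic partitions of [6].

## 2 The Decomposition

Logarithms are to base 2 unless written $\ln$. All constructions run in expected polynomial time. Until the proof of Theorem 2 we assume that $b=1$, that is,

$$\mathrm{sep}(U)\le|\delta(U)|\qquad\text{for all } U\subseteq V. \tag{1}$$

For each multicast, attach a *stub* (an edge with only one end) to one of its terminals. The *boundary* $\partial U$ consists of $\delta(U)$ and the stubs at vertices of $U$. Each element of $\partial U$ has exactly one end in $U$. We have $|\partial V|=m$, and every nonempty set has a nonempty boundary.

A multicast that meets $U$ is either separated by $U$ or has its stub in $U$. By (1), at most $|\partial U|$ multicasts meet $U$. Whenever a set $U$ arises in the algorithm, we can therefore assign distinct elements $e_U(t)\in\partial U$ to the multicasts $t$ that meet it. We call $e_U(t)$ the *port* of $t$ at $U$.

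Let $\beta=C_0\log^3 m$, where $C_0$ is a sufficiently large constant. A set $Q$ is *linked* if the following holds for every $D\ge\log m$. Given any list of pairs from $\partial Q$ in which no element occurs more than $D$ times, the two ends in $Q$ of each pair can be joined by a path in $G[Q]$, with every edge on at most $\beta D$ of the paths. A single vertex is linked. For the linked sets that we construct, the paths can also be computed.

We use the *cut-matching game* of Khandekar, Rao and Vazirani [8]. It is played on an even number $r$ of points. In each round a randomized polynomial-time strategy names a bisection and receives an arbitrary perfect matching across it. After $O(\log^2 r)$ rounds, with probability at least $1/2$, all ordered pairs of points can simultaneously send $1/(2r)$ units of flow in the union of the matchings, with congestion at most 1. This property can be checked, and we repeat the game if it fails.

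**Lemma 1.** *Every nonempty set $W$ with $|\partial W|\le m$ can be partitioned into linked sets $Q$, each with $|\partial Q|\le|\partial W|$, such that $\sum_Q|\partial Q|\le 2|\partial W|$.*

*Proof.* Let $c=\lceil 20\log m\rceil$. We first describe a test for a set $Q$ with $|\partial Q|\le m$. Place two points at the end in $Q$ of each element of $\partial Q$, and play the game on these $r=2|\partial Q|$ points. Given a bisection $(T,T')$, compute an integral maximum flow in $G[Q]$ with edge capacities $c$, unit supplies at $T$ and unit demands at $T'$. If its value is $r/2$, its paths define the matching.

Suppose that this succeeds in every round, and consider a list of pairs as in the definition of a linked set. Route each pair fractionally in the union of the matchings, sending $1/r$ of it through each of the $r$ points. This has congestion at most $2D$. Now let each pair independently choose one of its flow paths. There are $O(m\log^2m)$ matching edges, so by a Chernoff bound, with probability at least $1/2$, each is used $O(D+\log m)=O(D)$ times. An edge of $G[Q]$ lies on the paths of $O(c\log^2m)$ matching edges. Hence $Q$ is linked.

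Suppose instead that some round fails. A minimum cut then splits $Q$ into sets $A,A'$ joined by $x$ edges, where
$$|T\cap A'|+|T'\cap A|+cx<r/2 .$$
This gives $cx<|T\cap A|$ and $cx<|T'\cap A'|$. Let $a$ and $a'$ count the elements of $\partial Q$ with their ends in $A$ and $A'$. Then $cx<2\min\{a,a'\}$, so both sides are nonempty. Rename the sides so that $a\le a'$. Since $x<a/10$,
$$|\partial A|=a+x\le 0.55\,|\partial Q|,\qquad |\partial A'|=a'+x\le|\partial Q| .$$

Start with $W$, and split sets in this way until all pass the test. No boundary ever exceeds $|\partial W|$. To bound the sum, put $\psi(y)=y(1+\log y/\log m)$. For $1\le y\le m$ we have $y\le\psi(y)\le 2y$. In a split,
$$\psi(a+x)+\psi(a'+x)\le\psi(a+a')-\frac{a}{2\log m}+4x\le\psi(a+a').$$
The final partition therefore satisfies $\sum_Q|\partial Q|\le\psi(|\partial W|)\le2|\partial W|$. □

## 3 The Relaxation and Its Rounding

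This section concerns an auxiliary multigraph $X$ with $N$ vertices and maximum degree at most a constant $\Delta$. We are given an integer $z$ with $2\le z\le N$ and at most $z$ nonempty terminal sets $R_t\subseteq V(X)$. No vertex lies in more than two of them. Call a set $A\subseteq V(X)$ *sparse* if
$$|\delta_X(A)|<\tfrac13\min\{|A|,\;N-|A|,\;z\}.$$
We will either connect every $R_t$ with small congestion or find a sparse set.

Let $P$ be the transition matrix of the walk that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays put. It is symmetric and doubly stochastic. Set
$$q=\lfloor z/2\rfloor,\qquad L=\lceil 72\Delta^2\ln z\rceil ,$$
and note that $2q\le z\le3q$. The first lemma uses the method of Lovász and Simonovits [13].

**Lemma 2.** *Either $P^L(s,w)\le 2/q$ for all vertices $s,w$, or we can find a sparse set.*

*Proof.* Fix $s$ and let $p_j=P^j(s,\cdot)$. For $0\le x\le N$ define
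$$I_j(x)=\max\Big\{\sum_v g(v)p_j(v)\;:\;0\le g\le1,\ \sum_v g(v)=x\Big\}.$$
This function is concave, and linear between consecutive integers. For each $j<L$ and $1\le i\le q$, examine a set $A$ of $i$ vertices with the largest values of $p_{j+1}$. If it is sparse, we are done. Otherwise $|\delta_X(A)|\ge i/3$.

Write $P(v,A)=\frac12(g_1(v)+g_2(v))$ as follows. On $A$, let $g_1=2P(\cdot,A)-1$ and $g_2=1$. Outside $A$, let $g_1=0$ and $g_2=2P(\cdot,A)$. Both functions take values in $[0,1]$, and their sums are $i-|\delta_X(A)|/\Delta$ and $i+|\delta_X(A)|/\Delta$. With $\eta=1/(3\Delta)$, concavity gives
$$I_{j+1}(i)=\sum_v p_j(v)P(v,A)\le\tfrac12\big(I_j((1-\eta)i)+I_j((1+\eta)i)\big).$$

We claim that $I_j(x)\le x/q+\sqrt x\,(1-\eta^2/8)^j$ for all $j\le L$. This is clear if $j=0$, $x=0$ or $x\ge q$. At the remaining integers it follows by induction from the last inequality, because $\frac12(\sqrt{1-\eta}+\sqrt{1+\eta})\le1-\eta^2/8$. Between integers it follows from the concavity of the right side. Hence $P^L(s,w)\le I_L(1)\le1/q+1/z\le2/q$. □

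Assume from now on that the bound of Lemma 2 holds. We enlarge the terminal sets so that each of them can be reached from everywhere.

**Lemma 3.** *For some $\kappa=O(\log z)$ we can find sets $Z_t\supseteq R_t$ such that every vertex lies in at most $8\kappa$ of them, and*
$$M_t(s):=\sum_{w\in Z_t}P^L(s,w)\ge\frac1{2q}\qquad\text{for all } s,t .$$

*Proof.* Let $\kappa=\lceil C_1\log z\rceil$ for a large constant $C_1$. If $\kappa\ge q$, take $Z_t=V(X)$. Otherwise select each pair $(w,t)$ independently with probability $\kappa/q$, and let $Z_t$ consist of $R_t$ and the vertices selected for $t$. There are two kinds of bad event.

- A vertex $w$ is selected more than $6\kappa$ times. The mean is at most $3\kappa$, so this has probability at most $e^{-\kappa}$.
- For a pair $(s,t)$, the vertices selected for $t$ contribute less than $\kappa/(2q)$ to $M_t(s)$. The mean is $\kappa/q$ and each term is at most $2/q$, so this has probability at most $e^{-\kappa/16}$.

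The event for $(s,t)$ involves only vertices within distance $L$ of $s$. A ball of radius $L$ has at most $(\Delta+1)^L=z^{O(1)}$ vertices, so each event shares variables with at most $d=z^{O(1)}$ others. For large $C_1$ we have $e\cdot e^{-\kappa/16}(d+1)\le1$. Under this condition the algorithmic local lemma [14] finds a selection with no bad event. Each vertex then lies in at most $6\kappa+2\le 8\kappa$ sets. □

We now construct a fractional solution for the sets $Z_t$. Up to scaling, it is a solution of the flow relaxation of [20], with the additional property that all its paths are short.

For an $L$-step walk $\omega$, let $\pi(\omega)$ be its probability given its starting vertex. If $\omega$ starts at $s$ and ends in $Z_t$, put $F_t(\omega)=\pi(\omega)/M_t(s)$. For fixed $s$ this is a probability distribution. Define a weighted multigraph $K_t$ on $Z_t$ with two types of edges.

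- **(a)** For each vertex $s$ and each ordered pair $\omega,\omega'$ of $L$-step walks from $s$ to $Z_t$, join their endpoints by an edge of weight $M_t(s)F_t(\omega)F_t(\omega')$.
- **(b)** For each edge $ss'$ of $X$, and $L$-step walks $\omega$ from $s$ and $\omega'$ from $s'$ to $Z_t$, join their endpoints by an edge of weight $F_t(\omega)F_t(\omega')/q$.

Loops are discarded. The *route* of an edge of $K_t$ consists of $\omega$, $\omega'$ and, for type (b), the middle edge $ss'$. It has at most $2L+1$ edges. Since $(\Delta+1)^L=z^{O(1)}$, the graphs $K_t$ have polynomial size.

**Lemma 4.** *The routes through any edge of $X$ have total weight $O(\log^2z)$, summed over all $t$. Moreover, either every cut of every $K_t$ has weight at least $1/48$, or we can find a sparse set.*

*Proof.* Fix a walk $\omega$ from $s$ to $Z_t$. The edges of $K_t$ of type (a) that involve $\omega$ have total weight at most $2\pi(\omega)$. Those of type (b) have total weight at most $\Delta\pi(\omega)/(qM_t(s))\le2\Delta\pi(\omega)$. The endpoint of $\omega$ lies in $Z_t$ for at most $8\kappa$ values of $t$.

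Now fix an edge $f$ of $X$. Since $P$ is doubly stochastic, the sum of $\pi(\omega)$ over all walks using $f$, from all starting vertices, is at most $L$. As a middle edge, $f$ receives weight at most $1/q$ for each $t$. Its total is at most $(2+2\Delta)\,8\kappa L+z/q=O(\log^2z)$.

For the second statement, take a minimum cut $(Y,Z_t\setminus Y)$ of $K_t$. Let $h(s)$ be the probability under $F_t$ that a walk from $s$ ends in $Y$, and let $A=\{s:h(s)\ge1/2\}$.

If $|A|\le q/4$, pick $w\in Y$. Then $M_t(s)h(s)\ge P^L(s,w)$ for all $s$, so the edges of type (a) contribute at least
$$\sum_{s\notin A}M_t(s)h(s)(1-h(s))\ \ge\ \frac12\sum_{s\notin A}P^L(s,w)\ \ge\ \frac12\Big(1-\frac q4\cdot\frac2q\Big)=\frac14$$
to the cut. If $N-|A|\le q/4$, the same argument applies with $w\in Z_t\setminus Y$ and the sum taken over $s\in A$.

In the remaining case, either $A$ is sparse or $|\delta_X(A)|\ge q/12$. Each edge $ss'$ with $s\in A$ and $s'\notin A$ contributes at least $h(s)(1-h(s'))/q\ge1/(4q)$ through edges of type (b). So if $A$ is not sparse, the cut has weight at least $1/48$. □

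To round this solution we use a theorem of Király, Lau and Singh [9]. Let $x$ be a point in the base polytope of a matroid. Suppose we are given subsets $J$ of the ground set, with each element in at most $\ell$ of them. Then one can find in polynomial time a base that has at most $\lceil x(J)\rceil+\ell-1$ elements in each $J$.

**Theorem 1.** *For $X$, $z$ and $R_t$ as above, we can find either a sparse set or trees $Y_t\supseteq R_t$ in $X$ with congestion $O(\log^2z)$.*

*Proof.* Suppose that Lemmas 2 and 4 produce no sparse set. Multiply all weights by 96, so that every cut of $K_t$ has weight at least 2. Every partition of $Z_t$ into $j\ge2$ classes is then crossed by weight at least $j$. By the fractional form of the theorem of Tutte and Nash-Williams [15], the weights dominate a convex combination of spanning trees of $K_t$.

Apply the rounding theorem to the direct sum of the graphic matroids of the $K_t$. For each edge $f$ of $X$, let $J_f$ be the set of elements whose route uses $f$, so that $\ell=2L+1$. We obtain a spanning tree of each $K_t$, and each $f$ lies on $O(\log^2z)+2L=O(\log^2z)$ of the chosen routes. The routes chosen for $t$ connect $Z_t$, so their union contains a suitable tree $Y_t$. □

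## 4 Recursive Routing

Let $U$ be a linked set that is a single vertex or has $|\partial U|\le m$. We describe a procedure $\mathrm{Route}(U)$ that uses only edges of $G[U]$. For each multicast $t$ meeting $U$, it connects $S_t\cap U$ to the end in $U$ of the port $e_U(t)$.

By an *expander* we mean a multigraph in which every set $A$ of at most half the vertices has at least $|A|$ outgoing edges. For a suitable constant $\Delta$, expanders of maximum degree at most $\Delta/2$ can be constructed on any number of vertices [7].

Given a partition of $U$ into linked parts $Q$, we define an instance of the problem of section 3. The vertices of $X$ are the elements of $\bigcup_Q\partial Q$. Its edges form one expander on each $\partial Q$ and one more on $\partial U$. Every vertex belongs to exactly two of these expanders, so the degrees are at most $\Delta$. Put $z=|\partial U|$. For each of the at most $z$ multicasts meeting $U$, put
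$$R_t=\{e_U(t)\}\cup\{e_Q(t):Q\cap S_t\ne\emptyset\}.$$
Ports at the same set are distinct, so each vertex lies in at most two of the $R_t$.

The procedure is as follows.

1. If $U$ is a single vertex, stop. If $|\partial U|=1$, give a spanning tree of $G[U]$ to the multicast meeting $U$, if there is one, and stop. Otherwise partition $U$ into single vertices.
2. Build $X$ and the sets $R_t$ for the current partition, and apply Theorem 1.
3. Suppose it returns a sparse set $A$. Complement $A$ if necessary, so that $|A\cap\partial U|\le z/2$. Call a part $Q$ *heavy* if $|A\cap\partial Q|>|\partial Q|/2$, and let $W$ be the union of the heavy parts. Replace these parts by the partition of $W$ from Lemma 1, and return to step 2.
4. Otherwise it returns trees $Y_t$. Each edge of $Y_t$ is a pair from some $\partial Q$ or from $\partial U$. Join all these pairs by paths, using that the parts and $U$ are linked. Give multicast $t$ the paths for the edges of $Y_t$. Also give it every vertex of $Y_t$ outside $\partial U$; such a vertex is an edge of $G[U]$ between two parts.
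5. Call $\mathrm{Route}(Q)$ for each part $Q$.

In step 1, $G[U]$ is connected when $|\partial U|=1$, because each of its components has a nonempty boundary.

**Lemma 5.** *Step 3 creates only parts with $|\partial Q|<z/3$, and it strictly decreases $\sum_Q|\partial Q|$.*

*Proof.* In the expander of a heavy part, mark the vertices outside $A$. In every other expander, including the one on $\partial U$, mark the vertices in $A$. At most half the vertices of each expander are marked. By expansion, the total number $\mu$ of marks is at most $|\delta_X(A)|$. Since $A$ is sparse, $\mu<z/3$ and $\mu<|A|/3$.

An element of $\partial W$ lies in the expander of exactly one heavy part and in one other expander. Whether or not it belongs to $A$, it is marked in one of the two. Hence $|\partial W|\le\mu<z/3$.

Every element of $A$ either lies in the boundary of a heavy part or is marked. Therefore
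$$\sum_{Q\text{ heavy}}|\partial Q|\ \ge\ |A|-\mu\ >\ 2\mu\ \ge\ 2|\partial W| .$$
In particular $W$ is nonempty, and both claims follow from Lemma 1. □

The sum $\sum_Q|\partial Q|$ is initially at most $2|E|+m$. So step 4 is reached after polynomially many repetitions.

## 5 The Approximation Guarantee

**Lemma 6.** *$\mathrm{Route}(U)$ connects $S_t\cap U$ to the end in $U$ of $e_U(t)$, for every multicast $t$ meeting $U$. The resulting congestion is $O(\log^6m)$.*

*Proof.* In step 4, each edge of $Y_t$ becomes a path between ends of its two vertices. Each vertex of $Y_t$ with two ends in $U$ is itself added as an edge. Since $Y_t$ is connected, step 4 connects all the ends in $U$ of the elements of $R_t$. By induction, step 5 connects $S_t\cap Q$ to the end in $Q$ of $e_Q(t)\in R_t$. This proves the first statement.

We next bound the congestion of one execution of step 4. By Theorem 1 and the degree bound, each vertex of $X$ occurs in $O(\log^2m)$ pairs and belongs to $O(\log^2m)$ trees. We may thus use the definition of a linked set with $D=O(\log^2m)$. An edge of $G[U]$ lies on at most $\beta D$ paths for pairs from $\partial U$. If it is inside a part, it lies on at most $\beta D$ further paths. If it joins two parts, it is added $O(\log^2m)$ times. In all, it is used $O(\log^5m)$ times.

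Finally, the sets on which the procedure is called form a laminar family, so there are fewer than $2n$ calls. The sets that contain both ends of a given edge form a chain. By Lemma 5, their boundary sizes drop by a factor of at least 3 at each step. So the edge is affected by at most $1+\log_3m$ calls. □

It remains to connect the ports at the top level, where the graph will have only $O(m)$ edges. Here we use Räcke's theorem [17]. For a connected graph on $N$ vertices, it computes in polynomial time a distribution over trees whose leaves are the vertices of the graph. Tree nodes are mapped to vertices, each leaf to itself, and tree edges are mapped to paths between the images of their ends. Suppose each tree edge sends $|\delta(U)|$ units along its path, where $U$ is the set of leaves on one side of it. Then the expected load of every edge of the graph is $O(\log N)$.

**Theorem 2.** *Given $m\ge2$ multicasts in a connected undirected multigraph with cut bound $b$, one can find in expected polynomial time a solution of congestion $O(b\log^6m)$. In particular, its congestion is $O(\log^6m)\cdot OPT$.*

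*Proof.* Assume first that (1) holds. Apply Lemma 1 to $V$. The boundary sizes of the parts sum to at most $2m$, and the stubs account for $m$ of this. Contracting the parts therefore gives a connected graph $H$ with at most $m/2$ edges and at most $m$ vertices. The images of the multicasts satisfy (1) in $H$.

Let each multicast independently sample a tree from Räcke's distribution for $H$, take the subtree spanning its terminals, and map this subtree to $H$. A multicast uses a tree edge only if the corresponding cut separates it. By (1), each edge of $H$ is used by $O(\log m)$ multicasts in expectation. By a Chernoff bound, with probability at least $1/2$ all edges of $H$ are used $O(\log m)$ times, and we repeat until this happens. Let $T_t$ be the connected subgraph of $H$ obtained for $t$.

For each part $Q$ and each $t$, list the edges of $T_t$ in $\delta(Q)$, together with $e_Q(t)$ if $S_t$ meets $Q$. Form a pair from every two consecutive entries of the list. Each element of $\partial Q$ occurs in $O(\log m)$ pairs, so the pairs can be joined inside $Q$ with congestion $O(\beta\log m)=O(\log^4m)$. These paths and the edges of $T_t$ connect all top-level ports of $t$.

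Now call $\mathrm{Route}(Q)$ for every part. By Lemma 6, all terminals of each multicast are then connected, and the total congestion is $O(\log^6m)$. Deleting unnecessary edges leaves trees.

For general $b$, replace each edge by $b$ parallel copies. Then (1) holds, and identifying the copies afterwards multiplies the congestion by at most $b$.

The value of $b$ need not be known. Since $1\le b\le m$, we try every value and keep the best solution. Condition (1) was used only for the existence of ports and for the expected loads in $H$. Both can be checked, and a trial in which either fails is abandoned. □

The two linear programs of [20] have value at least $\mathrm{sep}(U)/|\delta(U)|$ for every cut. Hence Theorem 2 also bounds $OPT$ by $O(\log^6m)$ times their value, rounded up.

## 6 Open questions

The worst ratio $OPT/b$ lies between $\Omega(\log m)$ and $O(\log^6m)$. We lose three logarithms inside linked sets, two in Theorem 1, and one in the recursion. Is the true order $\log m$?

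Our guarantee is multiplicative. Can one achieve congestion $O(OPT)+\mathrm{polylog}(m)$, in analogy with the bound $O(OPT+\log n)$ of [2]?

Finally, a request could consist of several terminal sets, to be served by one forest. When all requests are equal and their sets are disjoint, Lau's theorem on Steiner forests [11] gives congestion $O(b)$. Our argument needs a stub for each terminal set, and so does not give a bound in terms of the number of requests alone. Does such a polylogarithmic bound hold?
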